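\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Po}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathcal{E}_+}
\newcommand{\Em}{\mathcal{E}_-}
\newcommand{\Co}{\mathrm{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Optimal stopping of oscillating L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal stopping of a L\'evy process run at speed $v_1$ below a level and at speed $v_2$ above it. For Brownian motion and the quadratic reward, Mordecki and Salminen showed that the continuation region can be disconnected precisely when $v_2>2v_1$. We find what replaces the number $2$. The L\'evy process is arbitrary, except that it is not the negative of a subordinator. The reward vanishes on a half-line, is $C^2$ with a positive log-concave derivative beyond it, and satisfies an integrability condition. For a fixed discount, the continuation region is connected for every position of the level if and only if $1-v_1/v_2\leq\theta$, where $\theta$ is explicit in terms of the Wiener--Hopf factors. The constant $\theta$ is positive exactly when the process creeps downwards. For the quadratic reward, the critical speed ratio of a centred process is at most $2$, with equality only for Brownian motion. For power rewards and log-convex jump densities we also obtain the exact criterion when the level is fixed and the discount varies.
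\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60G51, 62L15\\

\noindent{\bf Keywords:} Wiener--Hopf factorization, creeping, time change, disconnected continuation region.

\section{Introduction}

An oscillating Brownian motion (OBM) is a Brownian motion whose clock runs at speed $v_1=\sigma_1^2$ below an interface $b$ and at speed $v_2=\sigma_2^2$ above it; see Keilson and Wellner \cite{KW}. Mordecki and Salminen \cite{MS} discovered that this change of speed can disconnect the continuation region of an optimal stopping problem. Put the origin at the point where the reward becomes positive, so that their interface is $b=1$. For the reward $x^+$ the solution is always one sided. For $(x^+)^2$, a \emph{bubble}, i.e.\ a bounded component of the continuation region, occurs for some discount exactly when $v_2>2v_1$. (These are Propositions 2, 4, 6 and Theorem 2 of \cite{MS}; see \cite{MSdrift} for a change of drift.) Thus Brownian motion tolerates a doubling of its speed, and no more.

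The same change of clock can be applied to any L\'evy process $L$. We call the result an oscillating L\'evy process (OLP), and ask which L\'evy processes tolerate some increase of speed, and what takes the place of the number $2$.

At constant speed, increasing log-concave rewards give one sided solutions for all L\'evy processes, as shown by Lin and Yao \cite{LY}. A change of speed amounts to a level dependent discount, and the closest earlier work is that of Rodosthenous and Zhang \cite{RZ} on the call payoff under such a discount. For spectrally negative processes with a $C^2$ scale function, they separate one sided from disconnected solutions by means of an inequality for the scale function that must hold on a whole half-line. They reduce it to a condition on the parameters when the tail of the L\'evy measure is log-convex or has a completely monotone density. Long and Zhang \cite{LZ} give a general sufficient condition for one sided solutions under random discounting, and make it explicit for spectrally negative processes. Van Schaik, Watson and Xu \cite{SWX} treat a stable process with two-sided jumps and a killing rate of a different form. To our knowledge, no exact criterion has been available for a change of speed when $L$ jumps in both directions.

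We obtain three main results. The first, Theorem \ref{main}, makes no assumption on the shape of the L\'evy measure. It requires that $-L$ is not a subordinator, that the reward $g$ has a log-concave derivative in the sense of condition (G) below, and an integrability condition. For a fixed discount $r$, the solution is one sided for every $b$ if and only if
\[
1-\frac{v_1}{v_2}\ \leq\ \theta:=\frac{\delta_-\,Q'(c)}{g(c)} .
\]
Here $g(x)=\E\, Q(x+M)$, where $M$ is the supremum of $L$ up to an exponential time of rate $r/v_1$. The point $c$ is the zero of $Q$, and $\delta_-$ is the normalized drift of the descending ladder height. Hence some increase of speed is tolerated if and only if $L$ creeps downwards. The inequality is a local condition at $c$; the main point is that it is sufficient whatever the jumps are. In particular, the assumption on the tail in \cite{RZ} is not needed for this criterion.

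The second result, Corollary \ref{two}, says that the constant of \cite{MS} is extremal. For the quadratic reward and centred $L$ with square integrable positive jumps, the critical ratio is at most $2$, and it equals $2$ only for Brownian motion.

The third, Theorem \ref{fixed}, returns to the formulation of \cite{MS}, where $b$ is fixed and $r$ varies. For power rewards and log-convex jump densities, the same inequality, tested at a single discount, decides whether a bubble ever appears, and there is at most one. For the Poisson process, in contrast, one interface can create arbitrarily many bubbles.

\section{L\'evy processes and optimal stopping}

Let $L=(L_t)_{t\geq0}$ be a real L\'evy process with triplet $(a,\sigma^2,\Pi)$, started at $x$ under $\Po_x$, and write $\Po=\Po_0$. We assume throughout that $-L$ is not a subordinator. For a Borel rate function $\omega$, bounded and bounded away from zero, put
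\[
A_t=\int_0^t\omega(L_s)\,ds,\qquad G_\omega f(x)=\E_x\int_0^\infty \e^{-A_t}f(L_t)\,dt .
\]
We consider the optimal stopping problem (OSP)
\begin{equation}\label{osp}
V(x)=\sup_\tau\E_x\big[\e^{-A_\tau}g(L_\tau)\big],
\end{equation}
where $\tau$ runs over the stopping times of the augmented filtration of $L$, and discounted terms vanish on $\{\tau=\infty\}$. The stopping and continuation regions are $\Gamma=\{V=g\}$ and $\Co=\{V>g\}$. We write $H_z=\inf\{t\geq0:L_t\geq z\}$, and $\tau_I$ for the exit time from an open interval $I$.

If $W=G_\omega f$, with $f\geq0$ or $G_\omega|f|<\infty$, the strong Markov property gives
\begin{equation}\label{markov}
W(x)=\E_x\Big[\int_0^\tau\e^{-A_t}f(L_t)\,dt+\e^{-A_\tau}W(L_\tau)\Big].
\end{equation}
Taking first an arbitrary $\tau$ and then $\tau=H_z$, we get the usual verification result.

\begin{proposition}\label{verif}
Let $W=G_\omega f$, where $f\geq0$ vanishes on $(-\infty,z)$. If $W\geq g$ on $\R$ and $W=g$ on $[z,\infty)$, then $W=V$.
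\end{proposition}

Our main tool is the Wiener--Hopf factorization; see Chapter VI of \cite{Bertoin} or Chapter 6 of \cite{Kyp}. For $q>0$ let $\mathbf e_q$ be an independent exponential time of rate $q$. Under $\Po$ put
\[
M=M_q=\sup_{t\leq \mathbf e_q}L_t,\qquad J=J_q=-\inf_{t\leq\mathbf e_q}L_t,
\]
and let $\Ep f(x)=\E f(x+M)$ and $\Em f(x)=\E f(x-J)$. The factorization states that
\begin{equation}\label{wh}
qG_q=\Ep\Em,\qquad \E\,\e^{-\lambda M}=\frac1{1+\phi_+(\lambda)},\qquad \E\,\e^{-\lambda J}=\frac1{1+\phi_-(\lambda)},
\end{equation}
where $\phi_\pm(\lambda)=\delta_\pm\lambda+\int_{(0,\infty)}(1-\e^{-\lambda y})N_\pm(dy)$ and
\begin{equation}\label{ladder}
\delta_\pm=\frac{d_\pm}{\kappa_\pm(q)},\qquad N_\pm(dy)=\frac1{\kappa_\pm(q)}\int_{[0,\infty)}\e^{-qt}\Lambda_\pm(dt,dy).
\end{equation}
The signs refer to the ascending and descending ladder processes: $\kappa_\pm$ is the Laplace exponent of the ladder time, $d_\pm$ is the drift of the ladder height, and $\Lambda_\pm$ is their joint L\'evy measure. For a compound Poisson process one uses strict ladder epochs, and $d_\pm=0$. For a subordinator $\phi_-=0$. The function $\kappa_+$ is continuous and strictly increasing.

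Moreover, $\delta_->0$ if and only if $L$ \emph{creeps downwards}, i.e.\ with positive probability it is exactly at a given negative level when it first passes below it (\cite{Bertoin}, Section VI.4). This holds if $\sigma>0$. It fails for stable processes with negative jumps.

Let $\rho_\pm$ be the measure on $[0,\infty)$ with an atom $\delta_\pm$ at $0$ and density $N_\pm(y,\infty)$ on $(0,\infty)$. Its Laplace transform is $\phi_\pm(\lambda)/\lambda$. Denoting by $P_M$ and $P_J$ the laws of $M$ and $J$, we obtain from \eqref{wh} the classical identities
\begin{equation}\label{conv}
(\rho_+*P_M)(dy)=\Po(M>y)\,dy,\qquad(\rho_-*P_J)(dy)=\Po(J>y)\,dy,\qquad y\geq0.
\end{equation}
Call $f\colon\R\to[0,\infty)$ \emph{admissible} if it is non-decreasing and locally absolutely continuous. For such $f$, and any Borel version $f'\geq0$ of its derivative, define
\[
D_+f(x)=f(x)-\int f'(x+y)\rho_+(dy),\qquad D_-f(x)=f(x)+\int f'(x-y)\rho_-(dy).
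\]

\begin{lemma}\label{inverse}
{\rm(a)} If $f$ is admissible, then $\Em D_-f=f$. If also $\Ep f<\infty$, then $\Ep D_+f=f$.

{\rm(b)} Let $\delta_->0$. Then $J$ has a density. For every non-decreasing $f\colon\R\to[0,\infty)$, the function $F=\Em f$ is admissible and $D_-F=f$ almost everywhere.
\end{lemma}

\begin{proof}
By \eqref{conv} and Tonelli's theorem,
\[
\E\int f'(x-J-y)\rho_-(dy)=\int_0^\infty f'(x-y)\Po(J>y)\,dy=f(x)-\Em f(x).
\]
The same computation with $M$ gives $\Ep f(x)-f(x)$, and (a) follows.

For (b), note that $\delta_-P_J(dy)\leq dy$ by \eqref{conv}. The Stieltjes measures of $F$ and $f$ satisfy $dF=P_J*df$. Convolving \eqref{conv} with $df$, we get
\[
(\rho_-*dF)(dx)=(f(x)-F(x))\,dx .
\]
In particular $\delta_-\,dF\leq f\,dx$, so $F$ is locally Lipschitz. Equality of the densities in the last display reads $D_-F=f$ a.e.
\end{proof}

From now on the reward satisfies the following condition.
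\begin{itemize}
\item[(G)] $g$ is continuous, $g=0$ on $(-\infty,0]$, $g\in C^2(0,\infty)$, and $g'$ is positive and log-concave on $(0,\infty)$.
\end{itemize}
Examples are $(x^+)^p$ with $p\geq1$, the call $(\e^x-1)^+$ and the reflected put $(1-\e^{-x})^+$. We set $g'=0$ on $(-\infty,0]$. Under (G), the functions $\ell=g''/g'$ and $x\mapsto g'(x+y)/g'(x)$, $y\geq0$, are non-increasing on $(0,\infty)$. The ratio $\gamma=g/g'$ satisfies
\[
\gamma(x)=\int_0^x\frac{g'(x-u)}{g'(x)}\,du\leq\int_0^x\e^{-\ell(x)u}\,du ,
\]
and therefore
\begin{equation}\label{gamma}
\gamma(0+)=0,\qquad\gamma'=1-\ell\gamma>0 .
\end{equation}
In particular $g$ is log-concave, so $\E g(M)<\infty$ implies $\Ep g<\infty$ everywhere.

\begin{lemma}\label{Q}
Assume $\E g(M_q)<\infty$, and let $Q=D_+g$ on $(0,\infty)$. Then $Q\in C^1(0,\infty)$ and $\Ep Q=g$ on $(0,\infty)$. The function $Q$ has a unique zero $c=c(q)$, with $Q<0$ on $(0,c)$ and $Q'>0$ on $[c,\infty)$. Put
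\begin{equation}\label{theta}
\theta=\theta(q)=\frac{\delta_-Q'(c)}{g(c)} .
\end{equation}
If $\eps\leq\min(\theta,1)$, then
\begin{equation}\label{key}
Q+\delta_-Q'\geq\eps g\quad\text{on }[c,\infty).
\end{equation}
\end{lemma}

\begin{proof}
Write $Q=g'\,(\gamma-R)$, where
\[
R(x)=\int\frac{g'(x+y)}{g'(x)}\,\rho_+(dy)
\]
is positive and non-increasing. By Lemma \ref{inverse}(a), $\Ep Q=g$ and $\Ep(g'R)=\Ep g-g<\infty$ on $(0,\infty)$. Since $\Po(M<\eta)>0$ for every $\eta>0$, the function $R$ is finite at points arbitrarily close to $0$, hence everywhere. By Fubini's theorem,
\[
Q(x)=g(x)-\delta_+g'(x)-\int\big(g(x+y)-g(x)\big)N_+(dy).
\]
For $x$ in a compact subset of $(0,x_0]$, the quantity $|g'(x+y)-g'(x)|$ is bounded by a multiple of $y$ when $y\leq1$. By \eqref{gamma} it is bounded by a multiple of $g(x_0+y)$ when $y>1$. We may therefore differentiate under the integral sign. Thus $Q\in C^1$, and
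\[
\frac{Q'(x)}{g'(x)}=1-\delta_+\ell(x)-\int\Big(\frac{g'(x+y)}{g'(x)}-1\Big)N_+(dy)
\]
is non-decreasing.

By \eqref{gamma}, the function $\gamma-R$ has a strictly positive derivative and is negative near $0$. It is positive somewhere, because $\Ep Q=g>0$. So $Q$ has a unique zero $c$, and $Q'(c)>0$. The monotonicity of $Q'/g'$ gives $Q'>0$ on $[c,\infty)$. Finally,
\[
\frac{Q+\delta_-Q'-\eps g}{g'}=(1-\eps)\gamma-R+\delta_-\frac{Q'}{g'}
\]
is non-decreasing when $\eps\leq1$, and it is non-negative at $c$ when $\eps\leq\theta$.
\end{proof}

Observe that $\theta>0$ if and only if $L$ creeps downwards.

We next recall the solution for a constant rate, in the form needed below. The representation of the value through the supremum is well known; see \cite{Mordecki,NS,Surya,MSHunt,CST}, and \cite{BL} for the operator calculus. The generator of the ladder height is used for a similar purpose in \cite{CS}. Put $Q^+=Q\ind_{[c,\infty)}$, $U=\Ep Q^+$ and $h=D_-Q^+$, using right derivatives. Then $h=0$ on $(-\infty,c)$, and
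\begin{equation}\label{h}
h(x)=Q(x)+\delta_-Q'(x)+\int_0^{x-c}Q'(x-y)N_-(y,\infty)\,dy,\qquad x\geq c .
\end{equation}
So $h$ is continuous on $[c,\infty)$ and positive on $(c,\infty)$, and $h(c)=\theta g(c)$.

\begin{proposition}\label{constant}
Assume $\E g(M_q)<\infty$. Then $U=qG_qh$ is the value function of OSP \eqref{osp} with $\omega\equiv q$, and the continuation region is $(-\infty,c)$.
\end{proposition}

\begin{proof}
By Lemma \ref{inverse}(a) and \eqref{wh}, $U=\Ep\Em h=qG_qh$. For $x>0$,
\[
U(x)-g(x)=-\E\big[Q(x+M);\ x+M<c\big],
\]
which is zero for $x\geq c$ and positive for $x<c$. For $x\leq0$ we have $U(x)>0=g(x)$, since $M$ is unbounded. Now apply Proposition \ref{verif}.
\end{proof}

\section{Oscillating L\'evy processes}

Fix $b\in\R$ and $v_1,v_2>0$, and let
\[
v(x)=\begin{cases}v_1,&x\leq b,\\ v_2,&x>b.\end{cases}
\]
The OLP is $X_t=L_{S_t}$, where $S$ is the inverse of $t\mapsto\int_0^tds/v(L_s)$. If $L$ is a standard Brownian motion, then $X$ is an OBM with $\sigma_i^2=v_i$. The time change is continuous and strictly increasing, so it maps the stopping times of $X$ onto those of $L$. Hence the problem of maximizing $\E_x[\e^{-r\tau}g(X_\tau)]$, with $r>0$, is OSP \eqref{osp} with $\omega=r/v$. We put
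\[
q=\frac r{v_1},\qquad\bar q=\frac r{v_2},\qquad\eps=1-\frac{v_1}{v_2},\qquad k=1-\frac{v_1}{v},
\]
so that $\omega=q(1-k)$ and $\bar q=q(1-\eps)$. The objects of Section 2 refer to the rate $q$, while $\bar U$, $\bar h$ and $\bar c$ refer to $\bar q$. Our standing integrability assumption is
\begin{equation}\label{int}
\E\, g(M_{q\wedge\bar q})<\infty .
\end{equation}
For $g=(x^+)^p$ it holds for all rates if $\int_1^\infty y^p\,\Pi(dy)<\infty$. To see this, delete the large negative jumps, apply Theorems 25.3 and 25.18 of \cite{Sato}, and use the subadditivity of the supremum in time.

In the rest of this section $v_1\leq v_2$, so that $0\leq k\leq\eps<1$. Comparing the rates gives
\begin{equation}\label{sandwich}
U\leq V\leq\bar U,\qquad[\bar c,\infty)\subset\Gamma\subset[c,\infty).
\end{equation}
Hence $\Co$ is disconnected if and only if it has a bubble. The payoff of a fixed stopping rule along the path $x+L$ is non-decreasing and left-continuous in $x$. So is $V$, and consequently $\Gamma$ is closed. Furthermore,
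\[
\sup_{t\geq T}\e^{-A_t}g(L_t)\leq\int_T^\infty\bar q\,\e^{-\bar qs}g\big(\sup_{u\leq s}L_u\big)\,ds ,
\]
which is integrable and tends to $0$ as $T\to\infty$. The general theory (Section 3.3 of \cite{Shiryaev}, Section 2 of \cite{PS}) then gives
\begin{equation}\label{snell}
V(x)\geq\E_x\big[\e^{-A_\tau}V(L_\tau)\big],\quad\text{with equality if }\tau\leq H_\Gamma,
\end{equation}
where $H_\Gamma$ is the first entrance time of $L$ into $\Gamma$.

Expanding the second factor in $\e^{-A_t}=\e^{-qt}\exp(q\int_0^tk(L_s)ds)$, we get for $f\geq0$
\begin{equation}\label{series}
G_\omega f=\sum_{n\geq0}(qG_qk)^nG_qf=G_qf+qG_\omega(k\,G_qf),
\end{equation}
where $k$ acts by multiplication. This holds for any Borel $k$ with $0\leq k\leq\eps$.

\begin{lemma}\label{compare}
Let $v_1\leq v_2$.
\begin{itemize}
\item[\rm(a)] $V\leq U+qG_{\bar q}\big((kU-h)^+\big)$.
\item[\rm(b)] If $x>\max(b,c)$ and $h(x)<\eps g(x)$, then $x\in\Co$.
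\item[\rm(c)] If $b\geq c$, the following are equivalent: $V=U$; $(b,\infty)\subset\Gamma$; $h\geq\eps g$ on $(b,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{series}, $qG_\omega h=U+qG_\omega(kU)$. The last term is finite by \eqref{int}, since $U\leq g+g(c)$. Thus $U=qG_\omega(h-kU)$, and \eqref{markov} gives
\[
\E_x\big[\e^{-A_\tau}U(L_\tau)\big]=U(x)+q\,\E_x\int_0^\tau\e^{-A_t}(kU-h)(L_t)\,dt .
\]
Since $g\leq U$, this proves (a). For (b), let $\tau$ be the exit time from a neighbourhood of $x$ on which $kU-h=\eps g-h>0$. By \eqref{snell} and $V\geq U$ we get $V(x)>U(x)=g(x)$. In (c), the first statement clearly implies the second. The second implies the third by (b), and the third implies the first by (a).
\end{proof}

\section{Optimal stopping of OLP}

We begin by showing that a moderate increase of speed gives a one sided solution. The proof allows the increase to be spread over the line in any monotone way. We regard the reduction of the discount as a running reward and iterate, a familiar device for jump processes (cf.\ \cite{Bayraktar}). Inequality \eqref{key} is what keeps every step one sided.

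\begin{proposition}\label{suff}
Let $0\leq\eps\leq\theta(q)$, and let $v\colon\R\to[v_1,v_2]$ be any non-decreasing function. Then OSP \eqref{osp} with $\omega=r/v$ has continuation region $(-\infty,z)$ for some $z\in[c,\bar c]$.
\end{proposition}

\begin{proof}
For $\eps=0$ this is Proposition \ref{constant}. So let $\eps>0$, which implies $\delta_->0$. The function $k=1-v_1/v$ is non-decreasing, with values in $[0,\eps]$. By the resolvent equation,
\begin{equation}\label{Ubar}
\bar U=G_q\big(q\eps\,\bar U+\bar q\,\bar h\big).
\end{equation}
Let $\mathcal W$ be the set of non-decreasing functions $w$ with $0\leq w\leq\bar U$. For $w\in\mathcal W$ define
\[
F_w=\Em(kw),\qquad z_w=\inf\{x\geq c:Q(x)\geq F_w(x)\},\qquad Tw=\Ep\max(F_w,Q^+),
\]
with $\inf\emptyset=\infty$. Both $z_w$ and $Tw$ increase with $w$.

\emph{Step 1.} Let $w\in\mathcal W$, write $z=z_w$ and $F=F_w$, and suppose that
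\begin{equation}\label{hyp}
w\leq g\quad\text{on }[z,\infty).
\end{equation}
We claim that $Tw\in\mathcal W$, that $z\leq\bar c$, and that
\begin{equation}\label{step}
Tw=qG_q(kw+\nu),\qquad Tw>g\ \text{ on }(-\infty,z),\qquad Tw=g\ \text{ on }[z,\infty),
\end{equation}
for some $\nu\geq0$ vanishing on $(-\infty,z]$.

Let $Z=F$ on $(-\infty,z)$ and $Z=Q$ on $[z,\infty)$. Since $kw$ is non-decreasing, $F$ is admissible by Lemma \ref{inverse}(b). If $z<\infty$, then $F(z)=Q(z)$, by continuity and because $F(c)\geq0=Q(c)$. As $Q'>0$ on $[c,\infty)$, the function $Z$ is admissible.

The value $D_-Z(x)$ involves only points to the left of $x$. Hence $D_-Z=D_-F=kw$ a.e.\ on $(-\infty,z)$. On $(z,\infty)$ we use $Z'\geq0$ to discard everything except the atom of $\rho_-$. Then \eqref{key} and \eqref{hyp} give
\[
D_-Z\geq Q+\delta_-Q'\geq\eps g\geq kw .
\]
So $D_-Z=kw+\nu$ a.e., where $\nu=(D_-Z-kw)\ind_{(z,\infty)}\geq0$. Since $J$ has a density, Lemma \ref{inverse}(a) yields, at every point,
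\[
Z=\Em(kw+\nu)\geq F .
\]
Together with the definition of $z$, this shows that $Z=\max(F,Q^+)$. Therefore $Tw=\Ep Z=qG_q(kw+\nu)$.

We have $Z=Q$ on $[z,\infty)$ and $Z>Q$ on $(0,z)$. Since $\Ep Q=g$, and $\Po(M<\eta)>0$ for all $\eta>0$, the other two assertions in \eqref{step} hold for $x>0$. For $x\leq0$ we have $Tw\geq U>g$. Finally, applying \eqref{markov} to \eqref{step} and to \eqref{Ubar},
\begin{align*}
Tw(x)&=\E_x\Big[\int_0^{H_z}q\e^{-qt}(kw)(L_t)\,dt+\e^{-qH_z}g(L_{H_z})\Big]\\
&\leq\E_x\Big[\int_0^{H_z}q\eps\,\e^{-qt}\bar U(L_t)\,dt+\e^{-qH_z}\bar U(L_{H_z})\Big]\leq\bar U(x).
\end{align*}
This is valid also for $z=\infty$, with $H_\infty=\infty$. As $Tw$ is non-decreasing, it belongs to $\mathcal W$. From $g<Tw\leq\bar U$ on $(-\infty,z)$ we get $z\leq\bar c$, and the claim is proved.

\emph{Step 2.} Put $w_0=0$, $w_{n+1}=Tw_n$ and $z_n=z_{w_n}$. Condition \eqref{hyp} holds for $w_0$. If it holds for $w_0,\dots,w_n$, then $w_{n+1}\in\mathcal W$, and monotonicity gives $w_{n+1}\geq w_n$ and $z_{n+1}\geq z_n$. Since $w_{n+1}=g$ on $[z_n,\infty)$, condition \eqref{hyp} holds for $w_{n+1}$ too.

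Thus $w_n$ increases to some $W\in\mathcal W$, and $TW=W$ by monotone convergence. Since $z_W\geq z_n$ for all $n$, we have $W=g$ on $[z_W,\infty)$. So Step 1 applies to $W$. It shows that $z_W\leq\bar c$, that $W>g$ on $(-\infty,z_W)$, and that $W=qG_q(kW+\nu)$ with $\nu\geq0$ vanishing on $(-\infty,z_W]$. Iterating this identity,
\[
W=q\sum_{j<n}(qG_qk)^jG_q\nu+(qG_qk)^nW .
\]
The last term is at most $(q\eps G_q)^n\bar U$. This tends to zero, being the remainder of the convergent series $\bar U=\bar q\sum_j(q\eps G_q)^jG_q\bar h$. By \eqref{series}, $W=qG_\omega\nu$, and Proposition \ref{verif} gives $W=V$.
\end{proof}

We return to the two-valued speed of Section 3. To produce a bubble we need to know that stopping points below the interface survive a small change of the parameters.

\begin{lemma}\label{survive}
Let $v_1\leq v_2$. Let $V_n$ and $\Gamma_n$ correspond to discounts $r_n\uparrow r$ satisfying \eqref{int} and to interfaces $b_n$, and assume $V_n\downarrow U$ pointwise. If $I$ is a non-empty open interval contained in $(c,b_n)$ for all $n$, then $I\cap\Gamma_n\neq\emptyset$ for some $n$.
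\end{lemma}

\begin{proof}
Otherwise \eqref{snell} gives $V_n(x)=\E_x[\e^{-r_n\tau_I/v_1}V_n(L_{\tau_I})]$ for $x\in I$ and all $n$. The integrands decrease with $n$. Passing to the limit and using \eqref{markov},
\[
U(x)=\E_x\big[\e^{-q\tau_I}U(L_{\tau_I})\big]=U(x)-q\,\E_x\int_0^{\tau_I}\e^{-qt}h(L_t)\,dt .
\]
This is impossible, since $h>0$ on $I$.
\end{proof}

We can now state the main theorem. It says that the \emph{critical ratio} of the speeds is $1/(1-\theta)$, read as $\infty$ when $\theta\geq1$.

\begin{theorem}\label{main}
Let $L$ be a L\'evy process such that $-L$ is not a subordinator. Let $r>0$ and $0<v_1\leq v_2$, and assume {\rm(G)} and \eqref{int}. Let $\theta=\theta(r/v_1)$ be given by \eqref{theta}.
\begin{itemize}
\item[\rm(a)] If $1-v_1/v_2\leq\theta$, then for every $b\in\R$ the continuation region of the OLP is a half-line.
\item[\rm(b)] If $1-v_1/v_2>\theta$, there exist $c\leq b_0<b_1\leq\bar c$ such that $\Co$ has a bubble for every $b\in(b_0,b_1)$. Moreover, $(-\infty,b]\subset\Co$ for $b<b_0$, and $\Co=(-\infty,c)$ for $b\geq b_1$.
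\end{itemize}
If $L$ creeps downwards, then $\theta>0$. If it does not, then {\rm(b)} applies whenever $v_2>v_1$.
\end{theorem}

\begin{proof}
Part (a) is a case of Proposition \ref{suff}, and the last assertions follow from Lemma \ref{Q}. For (b), we show the dependence on $b$ by a subscript. Since $h(c)=\theta g(c)<\eps g(c)$, the open set
\[
B=\{x>c:\ h(x)<\eps g(x)\}
\]
is non-empty. Lemma \ref{compare}(b) with $b=c$, together with \eqref{sandwich}, shows that $b_1:=\sup B$ lies in $(c,\bar c]$. For $b\geq b_1$ we have $V_b=U$ by Lemma \ref{compare}(c). For $b<b_1$ there is a continuation point to the right of $b$, by Lemma \ref{compare}(b).

Put $b_0=\inf\{b:\Gamma_b\cap(-\infty,b]\neq\emptyset\}$, so that $b_0\geq c$. As $V_b$ decreases in $b$, the set $\Gamma_b$ meets $(-\infty,b]$ for all $b>b_0$. Consequently there is a bubble for $b_0<b<b_1$.

It remains to prove that $b_0<b_1$. For $c<b<b_1$, Lemma \ref{compare}(a) gives
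\[
U\leq V_b\leq U+q\,g(b_1)\,G_{\bar q}\ind_{(b,b_1)} .
\]
Hence $V_b\downarrow U$ as $b\uparrow b_1$. Apply Lemma \ref{survive} with $r_n=r$ and $I=(c,(c+b_1)/2)$. It yields some $b<b_1$ for which $\Gamma_b$ meets $(-\infty,b]$.
\end{proof}

For the two rewards of \cite{MS}, the constant depends only on $\delta_-$ and on the first two moments of $M$.

\begin{corollary}\label{two}
Let $g=(x^+)^p$ with $p\in\{1,2\}$, and assume $\int_1^\infty y^p\,\Pi(dy)<\infty$. Put $m=\E M$ and, for $p=2$, $s=\sqrt{\operatorname{Var}M}$. Then
\[
\theta=\frac{\delta_-}{m}\quad(p=1),\qquad\qquad\theta=\frac{2\delta_-s}{(m+s)^2}\quad(p=2).
\]
If moreover $\E L_1=0$, the following hold for every $q>0$.
\begin{itemize}
\item[\rm(a)] For $p=1$, the critical ratio is infinite if and only if $L$ has no negative jumps.
\item[\rm(b)] For $p=2$, the critical ratio is at most $2$. It equals $2$ if and only if $L$ is a Brownian motion.
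\end{itemize}
\end{corollary}

\begin{proof}
Taking total masses and first moments in \eqref{conv}, we get
\[
\rho_+[0,\infty)=m,\qquad2\int y\,\rho_+(dy)=s^2-m^2,\qquad\rho_-[0,\infty)=\E J .
\]
Hence $Q(x)=x-m$ for $p=1$, and $Q(x)=(x-m)^2-s^2$ for $p=2$. The zeros are $c=m$ and $c=m+s$, and the formulas for $\theta$ follow.

If $\E L_1=0$, then $\E J=m$ by \eqref{wh}. So $\delta_-\leq m$, with equality if and only if $N_-=0$. By \eqref{ladder} this means that the running infimum is continuous, i.e.\ that $L$ has no negative jumps. This proves (a). For $p=2$,
\[
\theta\leq\frac{2ms}{(m+s)^2}\leq\frac12 .
\]
Equality holds if and only if $\delta_-=m=s$, that is, $N_+=N_-=0$ and $\delta_+=\delta_-=m$. By \eqref{wh} this gives $\E\exp(i\xi L_{\mathbf e_q})=1/(1+m^2\xi^2)$, so $L$ is a Brownian motion. Conversely, for a Brownian motion $M$ and $J$ have the same exponential law, and equality holds.
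\end{proof}

A decrease of speed never creates a bubble. So the criterion $1-v_1/v_2\leq\theta$ is valid for all pairs of speeds.

\begin{proposition}
Assume {\rm(G)} and \eqref{int}. If $v_1\geq v_2$, then $\Gamma$ is a half-line for every $b$.
\end{proposition}

\begin{proof}
Now $\bar U\leq V\leq U$, so $\Gamma$ is a non-empty subset of $(0,\infty)$. Let $x\in\Gamma$ and $d>0$, and put $\beta=g'(x+d)/g'(x)$. By (G), the function $y\mapsto g(y+d)-\beta g(y)$ is non-decreasing for $y<x$ and non-increasing for $y>x$. It vanishes for $y\leq-d$. Hence its maximum $K=g(x+d)-\beta g(x)$ is non-negative. As $\omega$ is non-decreasing, the path $x+d+L$ is discounted at least as much as the path $x+L$. Therefore
\[
V(x+d)\leq K+\beta V(x)=K+\beta g(x)=g(x+d),
\]
and $x+d\in\Gamma$.
\end{proof}

\section{OSP with a fixed interface}

In this section $v_1<v_2$, $g=(x^+)^p$ with $p\geq1$, and $\int_1^\infty y^p\,\Pi(dy)<\infty$. We fix $b>0$ and let $r$ vary, showing it by a subscript.

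By \eqref{ladder}, the quantity $R(x)$ in the proof of Lemma \ref{Q} is continuous and strictly decreasing in $q$. Since $g'R$ is now non-decreasing in $x$, we have $g'R\leq\Ep(g'R)=\Ep g-g$, which tends to $0$ as $q\to\infty$. It follows that $c(q)$, the root of $\gamma=R$, is continuous and decreases strictly to $0$.

If $c(q)<b$ for all $q$, there is never a bubble, by \eqref{sandwich} and Lemma \ref{compare}(c). Otherwise there is a unique $q_*>0$ such that
\begin{equation}\label{qstar}
c(q_*)=b .
\end{equation}
We show that the test at $q_*$ is decisive under the following condition.
\begin{itemize}
\item[(LC)] $\Pi(dy)=\pi(y)\,dy$, and on each of $(-\infty,0)$ and $(0,\infty)$ the density $\pi$ is either zero, or positive and log-convex.
\end{itemize}
This covers Brownian motion and the stable, tempered stable, variance gamma and hyperexponential processes. Log-convexity is known to give barrier solutions in the dividend problem \cite{KRS}. For spectrally negative processes with a monotone L\'evy density and the call payoff, a counterpart of the next lemma is in \cite{RZ}.

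\begin{lemma}\label{interval}
Under {\rm(LC)}, each of the sets $\Gamma\cap(-\infty,b]$ and $\Gamma\cap(b,\infty)$ is an interval, possibly empty.
\end{lemma}

\begin{proof}
Let $x_1<x_2$ belong to one of these sets, so that $x_1\geq c>0$. Then $\omega$ equals a constant $\omega_0$ on $[x_1,x_2]$, and $\omega\leq\omega_0$ in a neighbourhood of this interval. The function $u=V-g\geq0$ is bounded, by \eqref{sandwich}. The function
\[
\mathcal Ag(x)=ag'(x)+\frac{\sigma^2}2g''(x)+\int\big(g(x+y)-g(x)-yg'(x)\ind_{\{|y|\leq1\}}\big)\pi(y)\,dy
\]
is continuous on $(0,\infty)$. For an open interval $I$ with compact closure $\bar I\subset(0,\infty)$, put $u_I=u\ind_{\R\setminus\bar I}$ and
\[
\Psi_I(x)=\mathcal Ag(x)-\omega_0g(x)+\int u_I(z)\pi(z-x)\,dz,\qquad x\in\bar I .
\]
By Fatou's lemma $\Psi_I$ is lower semicontinuous. For $x\in I$ and $\tau\leq\tau_I$,
\begin{equation}\label{dynkin}
\E_x\big[\e^{-\omega_0\tau}(g+u_I)(L_\tau)\big]=g(x)+\E_x\int_0^\tau\e^{-\omega_0t}\Psi_I(L_t)\,dt .
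\end{equation}
To see this, write $g+u_I$ as a compactly supported $C^2$ function plus a non-negative function vanishing on $\bar I$. Apply Dynkin's formula to the first, and the compensation formula for the jumps to the second.

Let $I$ be a small interval centred at $x_i$. If $\Psi_I(x_i)>0$, let $\tau$ be the exit time from a neighbourhood of $x_i$ on which $\Psi_I>0$. Then \eqref{snell} and \eqref{dynkin} give $V(x_i)>g(x_i)$, which is false. So $\Psi_I(x_i)\leq0$. Shrinking $I$, we obtain
\[
\mathcal Ag(x_i)-\omega_0g(x_i)+\int u(z)\pi(z-x_i)\,dz\leq0,\qquad i=1,2 .
\]

Now take $I=(x_1,x_2)$. By the last display, $\Psi_I\leq0$ at both endpoints. We claim that $x^{1-p}\Psi_I(x)$ is convex on $\bar I$. Indeed,
\[
x^{1-p}g(x)=x,\qquad x^{1-p}g'(x)=p,\qquad x^{1-p}g''(x)=p(p-1)/x .
\]
Next, $x^{1-p}g(x+y)=x\,g(1+y/x)$ is convex in $x>0$ for each $y$, because $g$ is convex. Finally, for $z\notin\bar I$ the function $x^{1-p}\pi(z-x)$ is zero or log-convex on $\bar I$. This proves the claim, and hence $\Psi_I\leq0$ on $\bar I$.

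For $x\in I$ let $\tau=\tau_I\wedge H_\Gamma$. Then $L_\tau$ lies in $\Gamma$ or outside $\bar I$, so $V(L_\tau)=(g+u_I)(L_\tau)$. The equality in \eqref{snell}, together with \eqref{dynkin}, gives $V(x)\leq g(x)$.
\end{proof}

\begin{theorem}\label{fixed}
Let $g=(x^+)^p$ with $p\geq1$, and let $\int_1^\infty y^p\,\Pi(dy)<\infty$. Let $v_1<v_2$, and assume that $q_*$ satisfies \eqref{qstar}.
\begin{itemize}
\item[\rm(a)] If $1-v_1/v_2>\theta(q_*)$, there exist $v_1q_*\leq r_0<r_1\leq v_2q_*$ such that $\Co_r$ has a bubble for every $r\in(r_0,r_1)$. Moreover, $(-\infty,b]\subset\Co_r$ for $r<r_0$, and $\Co_r=(-\infty,c(r/v_1))$ for $r\geq r_1$.
\item[\rm(b)] Assume {\rm(LC)}. Then $\Co_r$ has a bubble for some $r$ if and only if $1-v_1/v_2>\theta(q_*)$. In that case there is never more than one bubble, and there is none for $r<r_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $r_*=v_1q_*$. The function $r\mapsto V_r(x)$ is finite, non-increasing and convex on $(0,\infty)$, hence continuous. Define
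\[
r_0=\inf\{r:\Gamma_r\cap(-\infty,b]\neq\emptyset\},\qquad r_1=\inf\{r:(b,\infty)\subset\Gamma_r\}.
\]
By \eqref{sandwich}, $r_0\geq r_*$ and $r_1\leq v_2q_*$.

(a) For $r=r_*$ we have $c=b$ and $h<\eps g$ just to the right of $b$. By Lemma \ref{compare}(b) there is a continuation point in $(b,\infty)$. By continuity in $r$ it follows that $r_1>r_*$, and that $(b,\infty)\subset\Gamma_{r_1}$. For $r\geq r_1$ we have $c(r/v_1)<b$, and Lemma \ref{compare}(c) shows that $V_r$ is the value function for the constant rate $r/v_1$. We may thus apply Lemma \ref{survive} with $r_n$ increasing strictly to $r_1$, $b_n=b$ and $I=(c(r_1/v_1),b)$. This gives $r_0<r_1$. For $r_0<r<r_1$ there is a stopping point in $(-\infty,b]$ and a continuation point in $(b,\infty)$, hence a bubble.

(b) By Lemma \ref{interval} there is at most one bubble, and there is none when $\Gamma_r\subset(b,\infty)$. The latter holds for $r<r_0$, and in particular for $r<r_*$. Suppose now that $\eps\leq\theta(q_*)$. For $r=r_*$, \eqref{key} and \eqref{h} give $h\geq\eps g$ on $(b,\infty)$. So $(b,\infty)\subset\Gamma_{r_*}$ by Lemma \ref{compare}(c). The inclusion persists for $r\geq r_*$, and the same lemma gives $\Co_r=(-\infty,c(r/v_1))$ for these $r$. Thus there is no bubble for any $r$.
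\end{proof}

Without (LC), the jumps can repeat the effect of the interface at many places.

\begin{proposition}
Let $L$ be a standard Poisson process, $g=(x^+)^p$ with $p\geq1$, and $v_1<v_2$. For every $n$ there exist $r$ and $b$ such that $\Co$ has at least $n$ bubbles.
\end{proposition}

\begin{proof}
It is optimal to stop at once or at a jump time. Waiting at $x$ for the next jump costs the factor $1/(1+\omega(x))$. Hence
\[
V(x)=\max_{j\geq0}\ g(x+j)\prod_{0\leq i<j}\frac1{1+\omega(x+i)} .
\]
For $x>0$ put
\[
\varphi(x)=p\log x-x\log(1+q),\quad\Delta=\log\frac{1+q}{1+\bar q},\quad\chi(x)=\max_{j\geq0}\big(\varphi(x+j)+j\Delta\big).
\]
The function $\chi$ is continuous, and it equals $\varphi$ for large $x$. The function $\varphi$ is maximal at $x_*=p/\log(1+q)$ and then decreases to $-\infty$. For $x_*\leq x\leq b$, let $y(x)$ be the point of $x+\mathbb Z$ in $(b,b+1]$. The formula for $V$ shows that
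\begin{equation}\label{test}
x\in\Gamma\quad\Longleftrightarrow\quad\varphi(x)\geq\chi(y(x)).
\end{equation}

As $r\downarrow0$ we have $\Delta\sim\eps q$, whereas
\[
\varphi(x_*)-\varphi(x_*+n+1)\leq\frac{p(n+1)^2}{2x_*^2}=O(q^2).
\]
Fix $r$ so small that this difference is less than $\Delta/2$. Then
\[
\chi(x_*+n)\geq\varphi(x_*+n+1)+\Delta>\varphi(x_*)+\Delta/2 .
\]
So we can choose $b>x_*+n$ with $\chi(b)=\varphi(x_*)+\Delta/2$. Since $\chi(b+1)\leq\chi(b)-\Delta$, each of the $n$ points $x$ of $b+\mathbb Z$ in $[x_*,x_*+n)$ satisfies
\[
\chi(b+1)<\varphi(x)<\chi(b).
\]
Now $y(x)=b+1$, while $y(x+\eta)=b+\eta$ for small $\eta>0$. By \eqref{test}, $x\in\Gamma$, and $x+\eta\in\Co$ for all small $\eta>0$. So each of these points is the left endpoint of a bubble.
\end{proof}

\begin{example}
Let $L$ have no positive jumps. Let $\psi(\lambda)=\log\E\,\e^{\lambda L_1}$, and let $\Phi=\Phi(q)$ be the positive root of $\psi=q$. Then $M$ is exponential with rate $\Phi$, and
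\[
\E\,\e^{-\lambda J}=\frac{q(\lambda-\Phi)}{\Phi\,(\psi(\lambda)-q)} .
\]
Hence $Q=g-g'/\Phi$, and letting $\lambda\to\infty$ gives $\delta_-=\sigma^2\Phi/(2q)$. For $g=(x^+)^p$ we get $c=p/\Phi$ and $\theta=\sigma^2\Phi^2/(2pq)$. In the setting of \cite{MS} we have $p=2$ and $b=1$. If $\psi(2)>0$, then $q_*=\psi(2)$, and under (LC) a bubble appears for some $r$ if and only if
\[
1-\frac{v_1}{v_2}>\frac{\sigma^2}{\psi(2)} .
\]
For a standard Brownian motion $\psi(2)=2$, and this is the condition $v_2>2v_1$.

For the call $g=(\e^x-1)^+$, assume $\bar q>\psi(1)$, which is \eqref{int}. Then $\theta=\delta_-(\Phi-1)$. By Theorem \ref{main}, the solution is one sided for all $b$ if and only if
\[
2(q-\bar q)\leq\sigma^2\,\Phi(q)\big(\Phi(q)-1\big).
\]
For $\sigma>0$ this is, up to the case of equality, condition (2.15) of \cite{RZ}. Here it is obtained with no assumption on the shape of $\Pi$.
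\end{example}

\begin{example}
Let $L$ be a Brownian motion with variance $\sigma^2>0$, plus jumps of rate $\mu>0$ with density $\frac\eta2\e^{-\eta|y|}$. Let $\beta_1<\eta<\beta_2$ be the positive roots of $\sigma^2\lambda^2/2+\mu\lambda^2/(\eta^2-\lambda^2)=q$. Both $M$ and $J$ have Laplace transform
\[
\frac{\beta_1\beta_2(\eta+\lambda)}{\eta(\beta_1+\lambda)(\beta_2+\lambda)} .
\]
So the constants in Corollary \ref{two} are
\[
\delta_-=\frac{\eta}{\beta_1\beta_2},\qquad m=\frac1{\beta_1}+\frac1{\beta_2}-\frac1\eta,\qquad s^2=\frac1{\beta_1^2}+\frac1{\beta_2^2}-\frac1{\eta^2}.
\]
The critical ratio for the quadratic reward lies strictly between $1$ and $2$.
\end{example}

\begin{example}
Let $L$ be strictly stable with index $\alpha\in(1,2)$, and let $g=x^+$. Then (LC) holds, and by scaling $q_*$ exists for every $b>0$. If $L$ has no negative jumps, then $\theta=1$ and there is never a bubble, just as for OBM. If $L$ has negative jumps, however small their intensity, then $\theta=0$. In that case every pair $v_2>v_1$ produces exactly one bubble for an interval of discounts.
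\end{example}

\end{document}
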